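\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{A short proof of the Radon characterization\\ of neural network Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
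Networks with one hidden layer of possibly infinite width form a reproducing kernel Banach space. For ReLU type activations, Bartolucci, De Vito, Rosasco and Vigogna split this space into polynomials and a complement, whose norm is the total variation of a filtered Radon transform. We give a short proof of their theorem in every dimension and for every order of the activation. The proof rests on one computation in polar coordinates and one convolution estimate, and it quotes no theorem about the Radon transform. We also include an elementary proof of their representer theorem, valid for all nonnegative lower semicontinuous losses.
\end{abstract}

\maketitle

\section{Introduction}

A neural network depends nonlinearly on its weights, and this makes it hard to tell which functions are favored when the weights are kept small. With a single hidden layer there is a way around the difficulty. One replaces the sum over neurons by an integral against a measure, and one uses the total variation of the measure as the size of the network \cite{barron,bach}. The parametrization becomes linear, and the networks form a Banach space. Bartolucci, De Vito, Rosasco and Vigogna \cite{bdrv} studied it as a reproducing kernel Banach space (RKBS) and answered two questions about it.

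The first question is whether finite networks solve the regularized learning problem on this space. Their representer theorem \cite[Theorem~3.9]{bdrv} says that they do, with no more neurons than data points. It is deduced from an abstract variational result \cite{bc}.

The second question is how to read the norm off the function. For the ReLU and its powers the answer involves the Radon transform, as was found in \cite{ongie,pn} after the univariate study \cite{savarese}. The main theorem of Bartolucci et al.\ \cite[Theorem~4.1]{bdrv} gives the RKBS form of this answer. A measure splits into two parts of opposite parity. One part is recovered from the network by a filtered Radon transform, and the other contributes a polynomial. The proofs we know, including the later treatments \cite{unser,nu,pu}, build on the invertibility of the Radon transform or of its dual on suitable spaces of test functions and distributions.

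Our purpose is to prove this theorem without that theory. The Radon transform of a network is defined by transposition, so we only have to know what the transposed operator does to a test function $\psi$. Written out, the result is an ordinary inverse Fourier integral in polar coordinates. It follows that integrating it against the neuron with parameters $(n,t)$ returns $\psi(n,t)$, up to symmetrization. Since the test functions determine bounded measures, the theorem follows by Fubini's theorem and parity. The Fourier computation is classical in nature. Our contribution is to reduce the whole theorem to it, with no auxiliary distribution theory left to develop or to cite.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:rep} proves the representer theorem and is not used afterwards. The main theorem is stated in Section~\ref{sec:norm}, and its earlier proofs are discussed in Section~\ref{sec:compare}. Our proof consists of the two lemmas of Section~\ref{sec:radon} and the deduction in Section~\ref{sec:proofs}. Results of \cite{bdrv} are numbered as in the arXiv version, and none is used in the proofs.

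\medskip
\paragraph{\bf Notation.}
We write $\mm(\Theta)$ for the real bounded Borel measures on $\Theta$, with total variation norm $\|\cdot\|_{\TV}$, and $C_0(\Theta)$ for the continuous functions vanishing at infinity. The sphere $S^{d-1}$, $d\ge1$, carries its surface measure $\mathrm{d}n$, which is counting measure if $d=1$. The Schwartz space is $\cS(\R^d)$, dual pairings are bilinear, and
\[
\widehat\varphi(\xi)=\int_{\R^d}\varphi(x)e^{-i\xi\cdot x}\D x .
\]
For a function $\psi(n,t)$ on $\Xi=S^{d-1}\times\R$, we denote by $\widehat\psi(n,\omega)$ the Fourier transform in $t$ alone.

\section{Background: integral RKBS and ERM}\label{sec:back}

Let $\xx$ be a set of inputs and $\Theta$ a locally compact, second countable Hausdorff space of parameters. Suppose that $\rho:\xx\times\Theta\to\R$ and a weight $\beta:\Theta\to\R$ satisfy
\begin{equation}\label{eq:C0}
\rho(x,\cdot)\beta\in C_0(\Theta),\qquad x\in\xx .
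\end{equation}
Each $\mu\in\mm(\Theta)$ gives a function on $\xx$, and these functions form a normed space:
\begin{equation}\label{eq:B}
\begin{gathered}
f_\mu(x)=\int_\Theta\rho(x,\theta)\beta(\theta)\D\mu(\theta),\qquad
\bb=\{f_\mu:\mu\in\mm(\Theta)\},\\
\|f\|_{\bb}=\inf\{\|\mu\|_{\TV}:f_\mu=f\}.
\end{gathered}
\end{equation}
The functionals $\mu\mapsto f_\mu(x)$ are bounded, and $\bb$ is the quotient of $\mm(\Theta)$ by their common kernel. Thus $\bb$ is a Banach space with continuous point evaluations, that is, a RKBS.

Given data $(x_i,y_i)\in\xx\times\R$, $i=1,\dots,N$, and a loss $L:\R\times\R\to[0,\infty)$, regularized empirical risk minimization (ERM) is the problem
\begin{equation}\label{eq:erm}
\inf_{f\in\bb}\Big(\frac1N\sum_{i=1}^N L(y_i,f(x_i))+\|f\|_{\bb}\Big).
\end{equation}

\section{Representer theorem for integral RKBS}\label{sec:rep}

\subsection{Finite networks solve ERM}

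The data see a neuron only through a vector in $\R^N$, so we can argue in finite dimension.

\begin{thm}\label{thm:rep}
Suppose that \eqref{eq:C0} holds and that each $L(y,\cdot)$ is lower semicontinuous. Then \eqref{eq:erm} has a minimizer with
\[
f^*=\sum_{k=1}^K\alpha_k\rho(\cdot,\theta_k),\qquad
\|f^*\|_{\bb}=\sum_{k=1}^K\Big|\frac{\alpha_k}{\beta(\theta_k)}\Big| ,
\]
where $0\le K\le N$ and all $\alpha_k$ and $\beta(\theta_k)$ are nonzero.
\end{thm}

\begin{proof}
Put $a(\theta)=(\rho(x_i,\theta)\beta(\theta))_{i=1}^N$ and $F(v)=\frac1N\sum_i L(y_i,v_i)$. By \eqref{eq:C0}, the set $\{0\}\cup\{\pm a(\theta):\theta\in\Theta\}\subset\R^N$ is compact, and hence so is its convex hull $C$. The function $F(rv)+r$ attains its minimum $J$ on $[0,\infty)\times C$, because it is lower semicontinuous and the values $r>F(0)$ can be discarded. Fix a minimizing pair $(r,v)$.

For $\mu\in\mm(\Theta)$ and $w\in\R^N$ we have $w\cdot\int a\D\mu\le\|\mu\|_{\TV}\max_{z\in C}w\cdot z$. By separation, $\int a\D\mu\in\|\mu\|_{\TV}C$, so $F(\int a\D\mu)+\|\mu\|_{\TV}\ge J$. Therefore the infimum \eqref{eq:erm} is at least $J$.

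Write $rv=\sum_{k=1}^Kc_ka(\theta_k)$ with $\sum_k|c_k|\le r$ and with $K$ as small as possible. Then no $c_k$ is zero. Suppose that $\sum_kh_ka(\theta_k)=0$ with $h\ne0$. The piecewise linear function $s\mapsto\sum_k|c_k+sh_k|$ attains its minimum at a point where one of its terms vanishes, and this gives a shorter representation. So the vectors $a(\theta_k)$ are linearly independent. In particular $K\le N$ and $\beta(\theta_k)\neq0$. With $\alpha_k=c_k\beta(\theta_k)$, the function $f^*$ is represented by $\sum_kc_k\delta_{\theta_k}$, takes the values $rv$ at the data, and satisfies
\[
J\le F(rv)+\|f^*\|_{\bb}\le F(rv)+\sum_k|c_k|\le J .
\]
Equality holds throughout, which proves both claims.
\end{proof}

\subsection{Discussion: sparsity from finite-dimensional convexity}

In \cite[Theorem~3.9]{bdrv} the loss is convex and coercive, and the norm formula is stated as an upper bound. A finite convex function on $\R$ is continuous, so Theorem~\ref{thm:rep} contains that statement. The proof there combines weak$^*$ compactness, the extreme points of the unit ball of $\mm(\Theta)$, and \cite[Theorem~3.3]{bc}. The argument above returns to the older method of Carath\'eodory's theorem, which was applied to learning over measures in \cite{rosset,bach}; see also \cite{fj,boyer}. We claim no novelty for the method.

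\section{Radon characterization of ReLU type networks}

\subsection{The hypothesis space}

Fix an integer $m\ge2$ and let
\[
\sigma_m(s)=\frac{\max\{0,s\}^{m-1}}{(m-1)!},
\]
so that $\sigma_2$ is the ReLU. Let $\beta$ be a continuous function on $\Xi$ with
\begin{equation}\label{eq:beta}
\beta(n,t)=\beta(-n,-t)>0,\qquad
\lim_{|t|\to\infty}|t|^{m-1}\sup_{n}\beta(n,t)=0 .
\end{equation}
We call $\bb_m$ the space \eqref{eq:B} with $\xx=\R^d$, $\Theta=\Xi$ and
\[
f_\mu(x)=\int_\Xi\sigma_m(n\cdot x-t)\beta(n,t)\D\mu(n,t).
\]

The reflection of $\Xi$ acts on functions by $\psi^\vee(n,t)=\psi(-n,-t)$ and on measures by $\mu^\vee(E)=\mu(-E)$. The words even and odd refer to this action. To treat all $m$ at once, we set
\[
\psi^\pm=\frac{\psi\pm(-1)^m\psi^\vee}{2},\qquad
\mu^\pm=\frac{\mu\pm(-1)^m\mu^\vee}{2}.
\]
These are complementary projections, not to be confused with positive and negative parts. Reflection preserves $\beta$ and the total variation norm. Hence, for Borel $\psi$ with $\psi\beta$ bounded,
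\begin{equation}\label{eq:parity}
\|\mu^\pm\|_{\TV}\le\|\mu\|_{\TV},\qquad
\int_\Xi\psi^\pm\beta\D\mu=\int_\Xi\psi\beta\D\mu^\pm .
\end{equation}

\subsection{The regularization norm}\label{sec:norm}

The norm of $\bb_m$ is described by the operator
\[
\cD_m=\frac{1}{2(2\pi)^{d-1}}\,\partial_t^m\Lambda^{d-1}\rr:\ \cS_0'(\R^d)\to\cS_0'(\Xi)
\]
between spaces of Lizorkin distributions. Here $\rr$ is the Radon transform and $\Lambda^{d-1}$ is the ramp filter; the definitions are in Section~\ref{sec:radon}. If $\cD_mT=\beta\tau$ for some $\tau\in\mm(\Xi)$, then $\tau$ is unique by Lemma~\ref{lem:sep}, and we write $\tau=\beta^{-1}\cD_mT$. The following is \cite[Theorem~4.1]{bdrv}.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $m\ge2$, and let $\beta$ satisfy \eqref{eq:beta}. The subspaces
\begin{align*}
\qq_m&=\{f_\tau:\tau\in\mm(\Xi),\ \tau^\vee=(-1)^m\tau\},\\
\pp_m&=\{f_\nu:\nu\in\mm(\Xi),\ \nu^\vee=(-1)^{m+1}\nu\}
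\end{align*}
are closed, $\bb_m$ is their direct sum, and $\pp_m$ consists of all real polynomials of degree at most $m-1$. Let $P_{\qq_m}$ and $P_{\pp_m}$ be the associated projections.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every $f\in\bb_m$ is continuous and satisfies $|f(x)|\le C_f(1+|x|)^{m-1}$. In particular, it defines an element of $\cS_0'(\R^d)$.
\item For every $\mu\in\mm(\Xi)$,
\[
P_{\qq_m}f_\mu=f_{\mu^+},\qquad P_{\pp_m}f_\mu=f_{\mu^-},\qquad \beta^{-1}\cD_mf_\mu=\mu^+ .
\]
\item For every $f\in\bb_m$,
\begin{gather}
\|f\|_{\bb_m}\le\|P_{\qq_m}f\|_{\bb_m}+\|P_{\pp_m}f\|_{\bb_m}\le2\|f\|_{\bb_m},\label{eq:equiv}\\
\|P_{\qq_m}f\|_{\bb_m}=\|\beta^{-1}\cD_mf\|_{\TV},\label{eq:normQ}\\
\|P_{\pp_m}f\|_{\bb_m}=\inf\{\|\nu\|_{\TV}:\nu\in\mm(\Xi),\ \nu=\nu^-,\ f_\nu=P_{\pp_m}f\}.\label{eq:normP}
\end{gather}
\item Suppose that $T\in\cS'(\R^d)$ and $\tau\in\mm(\Xi)$ satisfy $\cD_mT=\beta\tau$ and $T-f_\tau\in\pp_m$. Then $T\in\bb_m$, $P_{\qq_m}T=f_\tau$, and $P_{\pp_m}T=f_\nu$ for some $\nu=\nu^-$ in $\mm(\Xi)$.
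\end{enumerate}
\end{thm}

We prove the theorem in Section~\ref{sec:proofs}, where we also show that the constant $2$ is attained. The same tools give \cite[Corollary~4.2]{bdrv}, and with it a description of $\bb_m$ by a growth condition, in the spirit of \cite{pn}.

\begin{cor}\label{cor:conv}
Let $T\in\cS'(\R^d)$ satisfy $\cD_mT=\beta\tau$ with $\tau\in\mm(\Xi)$. Then $T=f+p$ for exactly one $f\in\qq_m$ and one polynomial $p$. Such a $T$ lies in $\bb_m$ if and only if it is a real function bounded by a multiple of $(1+|x|)^{m-1}$.
\end{cor}

\subsection{Discussion: a comparison with earlier proofs}\label{sec:compare}

The identity $\cD_mf_\mu=\beta\mu^+$ goes back, without the weight, to Ongie, Willett, Soudry and Srebro \cite{ongie} for $m=2$. They write the Laplacian of a network as the dual Radon transform of its measure, and then apply an inversion theorem for the dual transform. Parhi and Nowak \cite{pn} treat general $m$ by viewing neurons as Green's functions of $\cD_m$ in the Lizorkin setting. The proof in \cite{bdrv} develops this view. Table~\ref{tab} lists its ingredients and what takes their place here.

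\begin{table}[ht]
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.58\textwidth}p{0.33\textwidth}}
\toprule
In \cite{bdrv} & Here\\
\midrule
Two range theorems and two inversion formulae, all quoted (Theorems 5.4, 5.6, 5.9) & The change of variables \eqref{eq:polar}\\
Continuity of the Hilbert transform (Lemma 5.10) & The Leibniz rule in \eqref{eq:semi}\\
An antiderivative on Lizorkin distributions, and the removal of a polynomial ambiguity (Propositions 6.2, 6.3) & The integration by parts \eqref{eq:parts}\\
A quotient description of $\cS_0'(\Xi)$ (Lemma 6.4) & The estimate \eqref{eq:conv}\\
Radon inversion for distributions, used to identify $\pp_m$ (Corollary 5.11, Lemma 6.8) & The explicit formula \eqref{eq:poly}\\
\bottomrule
\end{tabular}
\end{table}

Among later works, the closest are those of Unser \cite{unser} and of Neumayer and Unser \cite{nu}. In \cite[Section~2.3.2]{unser} the filtered transform of a Dirac ridge is found in one line from the Radon inversion formula, for test functions in the range of $\rr$. To reach Theorem~\ref{thm:main} from there, one also needs to know that even Lizorkin functions lie in that range and that they determine even measures. The framework of \cite{nu} starts from the fact that the relevant operator is a homeomorphism of Lizorkin spaces. It adds the density of $\cS_0(\R^d)$ in $C_0(\R^d)$, proved by dilations and Taylor expansions of entire functions. Parhi and Unser \cite{pu} extend the invertibility theory to $k$-plane transforms. Our proof has no separate range or inversion step, and density takes one inequality.

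Other accounts have a different scope. Siegel and Xu \cite{sx} work on bounded domains and take the integral representation from \cite{pn}. Dus \cite{dus} avoids Lizorkin spaces and allows more general activations, but assumes that the target decays, which excludes a single ReLU neuron.

\section{Radon transform: two lemmas on test functions}\label{sec:radon}

The space $\cS(\Xi)$ consists of the smooth complex functions $\psi$ for which all the seminorms $\sup(1+|t|)^k|\partial_t^lA\psi|$ are finite. Here $k,l\in\N$, and $A$ ranges over the differential operators on $S^{d-1}$ with smooth coefficients. The Lizorkin spaces are the closed subspaces
\begin{align*}
\cS_0(\R^d)&=\Big\{\varphi\in\cS(\R^d):\int x^\alpha\varphi(x)\D x=0\text{ for all }\alpha\in\N^d\Big\},\\
\cS_0(\Xi)&=\Big\{\psi\in\cS(\Xi):\int t^l\psi(n,t)\D t=0\text{ for all }l\in\N,\ n\in S^{d-1}\Big\}.
\end{align*}
Their duals are $\cS_0'(\R^d)$ and $\cS_0'(\Xi)$. Tempered distributions and bounded measures define elements of these duals by restriction.

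The moment conditions say that the Fourier transform vanishes to infinite order at frequency zero. By Taylor's formula, the Fourier transforms of Lizorkin functions are therefore exactly the functions that are zero at frequency zero, are smooth elsewhere, and have finite seminorms
\begin{equation}\label{eq:semi}
\sup_{\xi\ne0}|\xi|^k|\partial^\alpha\widehat\varphi(\xi)|,
\qquad\text{respectively}\qquad
\sup_{n,\ \omega\ne0}|\omega|^k|\partial_\omega^lA\widehat\psi(n,\omega)|,
\end{equation}
where now $k$ ranges over all of $\Z$. These seminorms give the same topologies.

The operator $\partial_t$ multiplies $\widehat\psi$ by $i\omega$, and the ramp filter $\Lambda^{d-1}$ multiplies it by $|\omega|^{d-1}$. (In \cite{bdrv} the latter is written with derivatives and the Hilbert transform.) By the Leibniz rule and \eqref{eq:semi}, both are topological automorphisms of $\cS_0(\Xi)$. The dual Radon transform is
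\[
\rr^*\psi(x)=\int_{S^{d-1}}\psi(n,n\cdot x)\D n .
\]
On distributions, $\rr$, $\Lambda^{d-1}$ and $\partial_t$ are by definition the transposes of $\rr^*$, $\Lambda^{d-1}$ and $-\partial_t$. Since $\rr^*$ annihilates odd functions, $\rr T$ is an even distribution, as in \cite{bdrv}. Thus
\begin{equation}\label{eq:D}
\langle\cD_mT,\psi\rangle=\langle T,\varphi_\psi\rangle,\qquad
\varphi_\psi=\frac{1}{2(2\pi)^{d-1}}\rr^*\Lambda^{d-1}(-\partial_t)^m\psi,\qquad\psi\in\cS_0(\Xi).
\end{equation}
The first lemma computes $\varphi_\psi$. Its continuity statement is equivalent to the continuity of $\rr^*:\cS_0(\Xi)\to\cS_0(\R^d)$, so it also justifies these definitions.

\begin{lem}\label{lem:key}
The map $\psi\mapsto\varphi_\psi$ is continuous from $\cS_0(\Xi)$ to $\cS_0(\R^d)$. For all $n\in S^{d-1}$ and $\omega,t\in\R$,
\begin{gather}
\widehat{\varphi_\psi}(\omega n)=(-i\omega)^m\widehat{\psi^+}(n,\omega),\label{eq:slice}\\
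\int_{\R^d}\sigma_m(n\cdot x-t)\varphi_\psi(x)\D x=\psi^+(n,t).\label{eq:key}
\end{gather}
\end{lem}

\begin{proof}
The right-hand side of \eqref{eq:slice} is the even part of $(-i\omega)^m\widehat\psi(n,\omega)$, and it vanishes at $\omega=0$. It therefore equals $G(\omega n)$ for a function $G$ on $\R^d$. In the coordinates $\xi=\omega n$, $\omega>0$, we have $\partial_{\xi_j}=n_j\partial_\omega+\omega^{-1}X_j$ with $X_j$ a smooth vector field on the sphere (zero if $d=1$). So each seminorm \eqref{eq:semi} of $G$ is bounded by a finite combination of those of $\widehat\psi$. Hence $G$ is the Fourier transform of an element of $\cS_0(\R^d)$ that depends continuously on $\psi$. This element is $\varphi_\psi$, because
\begin{equation}\label{eq:polar}
\begin{aligned}
\varphi_\psi(x)
&=\frac{1}{2(2\pi)^d}\int_{S^{d-1}}\int_\R(-i\omega)^m\widehat\psi(n,\omega)\,e^{i\omega n\cdot x}|\omega|^{d-1}\D\omega\D n\\
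&=\frac{1}{(2\pi)^d}\int_{\R^d}G(\xi)e^{i\xi\cdot x}\D\xi .
\end{aligned}
\end{equation}
The first equality is \eqref{eq:D} with Fourier inversion in $t$. For the second, the odd part of the integrand integrates to zero, and $(n,\omega)\mapsto\omega n$ covers $\R^d\setminus\{0\}$ twice with Jacobian $|\omega|^{d-1}$. This proves \eqref{eq:slice}.

Now fix $n$. By \eqref{eq:slice}, the image of the measure $\varphi_\psi(x)\D x$ under $x\mapsto n\cdot x$ has the same Fourier transform as $(-\partial_s)^m\psi^+(n,s)\D s$, so the two measures coincide. The absolutely convergent integral in \eqref{eq:key} is thus equal to
\begin{equation}\label{eq:parts}
\int_t^\infty\frac{(s-t)^{m-1}}{(m-1)!}(-\partial_s)^m\psi^+(n,s)\D s
=-\int_t^\infty\partial_s\psi^+(n,s)\D s=\psi^+(n,t),
\end{equation}
after $m-1$ integrations by parts.
\end{proof}

The second lemma lets us pass from distributions back to measures.

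\begin{lem}\label{lem:sep}
If $\lambda\in\mm(\Xi)$ and $\int\psi\D\lambda=0$ for all $\psi\in\cS_0(\Xi)$, then $\lambda=0$. Consequently, a measure $\tau\in\mm(\Xi)$ is determined by $\beta\tau\in\cS_0'(\Xi)$.
\end{lem}

\begin{proof}
Choose $\eta\in\cS(\R)$ with $\widehat\eta=1$ near $0$, and put $\eta_\varepsilon(t)=\varepsilon\eta(\varepsilon t)$ for $\varepsilon>0$. Let $u\in C_c^\infty(\Xi)$, and let $*$ denote convolution in $t$. The Fourier transform of $u-u*\eta_\varepsilon$ vanishes near $\omega=0$, so this function is in $\cS_0(\Xi)$. As $\varepsilon\to0$,
\begin{equation}\label{eq:conv}
\|u*\eta_\varepsilon\|_\infty\le\varepsilon\|\eta\|_\infty\sup_n\|u(n,\cdot)\|_{L^1}\longrightarrow0 .
\end{equation}
Hence $\int u\D\lambda=0$ for every such $u$, and $\lambda=0$. The last claim follows because $\beta$ is bounded and strictly positive.
\end{proof}

\subsection{Discussion: sources of the two lemmas}

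Formula \eqref{eq:polar} and the passage to the image measure are the Fourier slice computation that underlies the classical range and inversion theorems \cite{hel65,hel99}. We have carried it out in the one direction that the theorem needs. Reducing a ridge function to a univariate pairing is the ridge identity of \cite{unser}, and Fourier slice arguments for networks are developed systematically in \cite{sii}. Formula \eqref{eq:parts} is Taylor's formula with integral remainder, that is, the Green's function property used in \cite{pn}. Cutting off low frequencies is the standard way to approximate by Lizorkin functions \cite{samko}, and Lemma~\ref{lem:sep} is the dual form, on $\Xi$, of \cite[Theorem~2]{nu}. The parity arguments in the next section follow \cite{ongie,bdrv}.

\section{Proofs of Section~\ref{sec:norm}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Growth.} By \eqref{eq:beta}, $M=\sup_\Xi(1+|t|)^{m-1}\beta(n,t)$ is finite, and
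\begin{equation}\label{eq:bound}
|n\cdot x-t|^{m-1}\beta(n,t)\le M(1+|x|)^{m-1}.
\end{equation}
This bound and dominated convergence give (i).

\smallskip
\emph{The Radon identity.} Let $\psi\in\cS_0(\Xi)$. By \eqref{eq:bound} we may use Fubini's theorem, and then \eqref{eq:key} and \eqref{eq:parity} give
\[
\langle\cD_mf_\mu,\psi\rangle=\int_{\R^d}f_\mu\varphi_\psi\D x=\int_\Xi\psi^+\beta\D\mu=\int_\Xi\psi\beta\D\mu^+ .
\]
So $\cD_mf_\mu=\beta\mu^+$. By Lemma~\ref{lem:sep}, the function $f_\mu$ determines the measure $\mu^+$.

\smallskip
\emph{Projections and norms.} It follows that $f_\mu\mapsto f_{\mu^+}$ and $f_\mu\mapsto f_\mu-f_{\mu^+}=f_{\mu^-}$ are well defined on $\bb_m$. They are complementary projections with ranges $\qq_m$ and $\pp_m$, and by \eqref{eq:parity} each has norm at most one. Hence the ranges are closed, $\bb_m$ is their direct sum, and (ii) and \eqref{eq:equiv} hold.

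If $\lambda$ represents $f_{\mu^+}$, then $\lambda^+=\mu^+$, so $\|\lambda\|_{\TV}\ge\|\mu^+\|_{\TV}$, with equality for $\lambda=\mu^+$. This is \eqref{eq:normQ}. If $\lambda$ represents an element of $\pp_m$, then so does $\lambda^-$, whose norm is no larger. This is \eqref{eq:normP}.

\smallskip
\emph{Polynomials.} Since $\sigma_m(s)-(-1)^m\sigma_m(-s)=s^{m-1}/(m-1)!$, formula \eqref{eq:parity} gives
\begin{equation}\label{eq:poly}
f_{\mu^-}(x)=\frac{1}{2(m-1)!}\int_\Xi(n\cdot x-t)^{m-1}\beta(n,t)\D\mu(n,t).
\end{equation}
As $M<\infty$, we may expand the power and integrate term by term, and we obtain a polynomial of degree at most $m-1$. Conversely, Dirac measures and scaling show that $\pp_m$ contains $x\mapsto(w\cdot x+1)^{m-1}$ for every $w\in\R^d\setminus\{0\}$. This is a polynomial in $w$ with values in $\pp_m$, so its coefficients lie in $\pp_m$. They are nonzero multiples of all the monomials $x^\alpha$ with $|\alpha|\le m-1$.

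\smallskip
\emph{The converse.} Suppose that $\cD_mT=\beta\tau$. By \eqref{eq:slice}, $\varphi_{\psi^-}=0$ for all $\psi\in\cS_0(\Xi)$, so
\[
\int_\Xi\psi\beta\D\tau^-=\int_\Xi\psi^-\beta\D\tau=\langle T,\varphi_{\psi^-}\rangle=0 .
\]
Lemma~\ref{lem:sep} gives $\tau^-=0$, and hence $f_\tau\in\qq_m$. If also $T-f_\tau\in\pp_m$, then $T=f_\tau+(T-f_\tau)$ is a decomposition of $T$ along $\qq_m$ and $\pp_m$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
We have just seen that $\tau=\tau^+$, so $p=T-f_\tau$ satisfies $\cD_mp=0$. Given $G\in C_c^\infty(\R^d\setminus\{0\})$, define $\psi=\psi^+\in\cS_0(\Xi)$ by $\widehat\psi(n,\omega)=(-i\omega)^{-m}G(\omega n)$. Then $\widehat{\varphi_\psi}=G$ by \eqref{eq:slice}, and $\langle p,\varphi_\psi\rangle=0$. Thus $\widehat p$ is supported at the origin, and $p$ is a polynomial. The decomposition is unique, because $\cD_m$ annihilates polynomials and is injective on $\qq_m$ by (ii). If $T$ is real and obeys the growth bound, then so does $p$ by (i). In that case $\deg p\le m-1$ and $T\in\bb_m$. The reverse implication is (i).
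\end{proof}

\begin{rmk}
The constant $2$ in \eqref{eq:equiv} is attained for every $d$, $m$ and $\beta$. By \eqref{eq:beta}, the function $|t|^{m-1}\beta(n,t)$ has a positive maximum on $\Xi$. Let $\mu$ be the Dirac measure at a maximum point. Then $\|f_\mu\|_{\bb_m}\le1$, while $\|P_{\qq_m}f_\mu\|_{\bb_m}=\|\mu^+\|_{\TV}=1$. If $\nu=\nu^-$ and $f_\nu=f_{\mu^-}$, then \eqref{eq:poly} at $x=0$ forces $\|\nu\|_{\TV}\ge1$. So $\|P_{\pp_m}f_\mu\|_{\bb_m}\ge1$ by \eqref{eq:normP}.
\end{rmk}

\end{document}
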